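\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem,a4wide}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{leftmargin=*,label=(\roman*),align=left}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rti}{{}^{\rho}\widetilde{\R}}
\newcommand{\gsf}{{}^{\rho}\mathcal{GC}^{\infty}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EL}{\mathsf{E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Higher-order mechanics through distributional barriers]{Higher-order Lagrangian mechanics through distributional barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

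\begin{abstract}
We study Lagrangians of order $m\ge2$ whose coefficients are Schwartz distributions in one position variable, using generalized smooth functions. If the Lagrangian is quadratic and nondegenerate in the highest derivative, and its singular coefficients lie in explicit negative Sobolev spaces, we prove a refraction law for transversal motions which does not depend on the mollifier. Potentials in $H^{1-m}$ are allowed. For scalar Pais--Uhlenbeck Lagrangians this condition is exact: a compactly supported distributional potential can be crossed with finite entry and exit data, at a positive, finite, non-infinitesimal velocity without jumps, if and only if it belongs to $H^{1-m}$. For $m=2,3$, the same holds if the velocity is only required to be positive. For $m\ge4$, in contrast, every compactly supported distribution has a regularization that an otherwise free particle crosses in this weaker sense. Finally, for the second order Pais--Uhlenbeck Lagrangian with a switch of frequencies and a Dirac barrier at a given position, almost every motion has a global limit independent of the mollifier.
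\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: crossing a singular layer}

Newton explained refraction by sending a corpuscle through a thin layer of force, and he observed that the outcome does not depend on how the force is distributed inside the layer (\emph{Principia}, Book I, Prop.~XCIV). This is why a step potential is a meaningful model. In ordinary mechanics one cannot go much further: a particle of finite energy never passes over an infinitely high barrier, so that already a Dirac delta acts as a wall. J.E.~Marsden \cite{Mar68} proposed to define the flow of a distributional Hamiltonian as a limit of smooth flows, but his general flow theorems were shown to fail in \cite{KOSV}.

Nonlinear generalized functions give a meaning to such problems before any limit is taken. The calculus of variations was developed for Colombeau algebras in \cite{KKO}, with applications to particles in singular potentials, and for \emph{generalized smooth functions} (GSF) in \cite{LLG}. Frederico, Giordano, Bryzgalov and Lazo \cite{FGBL} extended it to Lagrangians of arbitrary order $m$. They study a Pais--Uhlenbeck oscillator \cite{PU} whose frequencies jump at a prescribed time, and they mention that the jump could also be endogenous. In that case, the singularity is composed with the unknown motion. Since every distribution is a GSF, their Euler--Lagrange equation makes sense however singular this dependence is, and we are led to ask: \emph{which distributions can a particle of order $m$ cross, and does the outcome depend on the way the distribution is embedded?}

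The answer differs considerably from the Newtonian one. For $m\ge2$, every compactly supported potential $V\in H^{1-m}(\R)$ is crossed by sufficiently fast particles, and the embedding affects the exit state only by an infinitesimal. For $m=2$, this includes the Dirac delta, singular measures and truncated paths of white noise. It is a case of a refraction law (Thm.~\ref{thm:refraction}) for transversal motions of systems which are quadratic and nondegenerate in $q^{(m)}$ and singular in one coordinate.

Our main result is the converse for scalar Lagrangians $\frac12\sum_{j\le m}c_j(q^{(j)})^2-V(q)$ with compactly supported $V$. Suppose that one extremal crosses some regularization of $V$, with positive velocity and with finite entry and exit data. If the velocity is finite, non-infinitesimal and without jumps, then $V\in H^{1-m}$ (Thm.~\ref{thm:main}). The same theorem gives an equivalent criterion which uses only the entry and exit data of infinitely fast particles. The additional assumptions on the velocity can be dropped for $m=2,3$ (Thm.~\ref{thm:23}). They cannot be dropped for any $m\ge4$: in the absence of lower order terms, \emph{every} compactly supported distribution then has a regularization which is crossed by a particle entering and leaving at unit speed (Thm.~\ref{thm:flex}).

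The closest earlier results that we know concern either jumps or linear equations. A Hamiltonian theory of impact and refraction at a hypersurface is described in \cite{PV}. Junction conditions for higher-order variational equations, across a surface in the space of the independent variables, are expressed through Ostrogradsky momenta in \cite{Rac}. Linear equations with coefficients in negative Sobolev spaces are treated by means of quasi-derivatives in \cite{SS,MS}. Our proof of the refraction law applies this last idea to the Lagrangian, after taking the position as the independent variable, a familiar device for fourth order equations (see e.g.~\cite{PT}). For $m=2$, the converse is a nonlinear relative of the Riccati representation $V=r'+r^2$ of a Schr\"odinger potential having a positive solution, see \cite{KPST}. We know of no earlier characterization of the potentials that a higher-order particle can cross, nor of the change at $m=4$.

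The paper is organized as follows. Sec.~\ref{sec:basic} recalls what we need about GSF. The refraction law is proved in Sec.~\ref{sec:law}, and its converses in Sec.~\ref{sec:barriers}. In Sec.~\ref{sec:examples}, we give examples and construct an almost everywhere defined global flow for the Pais--Uhlenbeck oscillator with an endogenous switch. Besides the facts recalled in Sec.~\ref{sec:basic}, only classical real analysis is used.

\section{Basic notions}\label{sec:basic}

\subsubsection*{Generalized numbers and functions}
We follow \cite[Sec.~2]{FGBL}, see also \cite{GKV}. A \emph{gauge} is a net $(\rho_\eps)_{\eps\in(0,1]}$ in $(0,1]$ which tends to $0$. A real net is \emph{moderate} if it is $O(\rho_\eps^{-N})$ for some $N$, and \emph{negligible} if it is $O(\rho_\eps^{N})$ for all $N$. The ring $\rti$ consists of moderate nets modulo negligible ones. A number $[x_\eps]\in\rti$ is \emph{finite} if $x_\eps$ is bounded for $\eps$ small, \emph{infinitesimal} if $x_\eps\to0$, and \emph{infinite} if $|x_\eps|\to\infty$. We write $x\approx y$ if $x-y$ is infinitesimal, and $x>0$ if $x_\eps>\rho_\eps^N$ for some $N$ and for $\eps$ small. All our estimates on nets are meant for $\eps$ small.

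A GSF $f\in\gsf(X,\rti^d)$ is a map $f([x_\eps])=[f_\eps(x_\eps)]$ defined by a net of smooth functions whose derivatives are all moderate at each point of $X\subseteq\rti^n$. Derivatives, integrals and compositions are computed on the defining nets.

\begin{rem}\label{rem:nets}
Let $f=[f_\eps]$ be a GSF on an interval $[t_-,t_+]\subseteq\rti$, and set $J_\eps:=[t_{-,\eps},t_{+,\eps}]$. We can evaluate $f$ at points where $f_\eps$ attains its extrema on $J_\eps$. Hence, $f=0$ if and only if $\max_{J_\eps}|f_\eps|$ is negligible; $f$ is finite at every point if and only if this maximum is bounded; and if $f>0$ at every point, then $f_\eps>0$ on $J_\eps$.

We say that $f$ \emph{has no jumps} if $t\approx t'$ implies $f(t)\approx f(t')$. This holds if and only if for each real $\eta>0$ there is a real $\tau>0$ such that, for $\eps$ small, $|t-t'|\le\tau$ implies $|f_\eps(t)-f_\eps(t')|\le\eta$ on $J_\eps$. Indeed, counterexamples with $\tau=1/k$ and $\eps_k\downarrow0$ define two infinitely close generalized points.
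\end{rem}

\subsubsection*{Embedding of distributions}
The embeddings of \cite[Sec.~2.3]{FGBL} have the form
\[
\iota(V)=[V*\psi^b_\eps],\qquad\psi^b_\eps(x):=b_\eps\psi_\eps(b_\eps x),
\]
where $b_\eps\to+\infty$ and all the derivatives of $\psi_\eps$ are moderate. Among the properties of the mollifier, we only use
\begin{equation}\label{eq:moll}
\supp\psi_\eps\subseteq[-1,1],\qquad\int\psi_\eps=1,\qquad\int|\psi_\eps|\to1,
\end{equation}
and we call \emph{embedding} any map of this type. If $W\in L^p_{\rm loc}$ and $p<\infty$, then $W*\psi_\eps^b\to W$ in $L^p_{\rm loc}$. The convergence holds with all derivatives where $W$ is smooth. We say that $U=[U_\eps]$ is \emph{associated} with the distribution $V$ if $U_\eps\to V$ in $\D'$.

\subsubsection*{Extremals}
We write $[q]^k:=(t,q,\dot q,\dots,q^{(k)})$. For a Lagrangian $L$ of order $m$, an \emph{extremal} is a GSF $q$ such that
\[
\EL(L)[q]:=\sum_{i=0}^m(-1)^i\frac{\mathrm{d}^i}{\mathrm{d}t^i}\frac{\partial L}{\partial q^{(i)}}[q]^m=0
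\]
at every point. By \cite[Sec.~3.1]{FGBL}, this is equivalent to the vanishing of the first variation. Its \emph{state} is $(q,\dot q,\dots,q^{(2m-1)})$. Note that a representative of an extremal solves the equation only up to a negligible error.

\subsubsection*{Sobolev spaces}
We use the real Sobolev spaces $H^s$, and we write $\|-\|_p$ for the $L^p$ norm. On an interval whose length lies in $[1/K,K]$, the Gagliardo--Nirenberg inequalities \cite{Nir} give
\begin{equation}\label{eq:GN}
\|h^{(i)}h^{(j)}\|_2\le C\|h\|_\infty\|h\|_{H^{i+j}},\qquad
\|h\|_{H^{k-1}}\le C\|h\|_2^{1/k}\|h\|_{H^k}^{1-1/k}
\end{equation}
for $i,j\ge0$ and $k\ge1$, where $C$ depends only on $K$ and on the orders.

\section{The refraction law}\label{sec:law}

From now on $m\ge2$. In this section, we write $q=(x,u)\in\R\times\R^{d-1}$.

\begin{defn}\label{def:layered}
A \emph{layered Lagrangian} of order $m$ is an expression
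\begin{equation}\label{eq:layered}
L=\tfrac12A\,q^{(m)}\cdot q^{(m)}+B\cdot q^{(m)}+G+\sum_{\nu=1}^{\nu_0}V_\nu(x)\,F_\nu\big([q]^{k_\nu}\big),
\end{equation}
where:
\begin{enumerate}
\item $A$, $B$, $G$ are smooth functions of $(\theta(x),[q]^{m-1})$, and $\theta$ is a measurable function with values in a compact convex subset $\Theta$ of a Euclidean space.
\item The matrix $A$ is symmetric. It is invertible whenever its first argument lies in a fixed compact convex neighborhood $\Theta'$ of $\Theta$.
\item $F_\nu$ is smooth, $1\le k_\nu\le m-1$, and $V_\nu\in H_{\rm loc}^{k_\nu-m}(\R)$.
\end{enumerate}
Given an embedding, we regard $L$ as a GSF by replacing $\theta$, $V_\nu$ with $\iota(\theta)$, $\iota(V_\nu)$. This GSF is defined for finite $[q]^{m-1}$ and arbitrary $q^{(m)}$.
\end{defn}

A potential $V(x)\in H^{1-m}_{\rm loc}$ corresponds to $k_\nu=1$ and $F_\nu=-1$. Nonlinear functions of the Heaviside function enter through $\theta$. By \eqref{eq:moll}, $\theta*\psi_\eps^b$ takes values in $\Theta'$ for $\eps$ small. Curved or moving layers, where $x$ is replaced by a function $s(t,q)$ with $\partial_qs\ne0$, reduce locally to \eqref{eq:layered} by taking $s$ as a coordinate.

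We fix primitives $W=(W_\nu)$ such that
\[
W_\nu^{(m-k_\nu)}=V_\nu,\qquad W_\nu\in L^2_{\rm loc}(\R).
\]

\subsection{The position as independent variable}
A curve with $\dot x>0$ can be written as $y(x):=(t(x),u(x))\in\R^d$. Primes denote derivatives with respect to $x$. Let $\Sigma_\xi$ be the set of values of $[q]^{2m-1}$ with $x=\xi$ and $\dot x>0$. Let $\mathcal Z\subseteq\R^{2md}$ be the set of all
\[
z=(y,y',\dots,y^{(m-1)},p_1,\dots,p_m)\quad\text{such that }t'>0.
\]

\begin{lem}\label{lem:ham}
There exists a smooth map $\mathcal X(x,z,\theta,W)$, defined for $z\in\mathcal Z$ and $\theta\in\Theta'$, which is a polynomial of degree at most two in $W$ and has the following properties whenever $\theta$, $W$ are smooth functions of $x$.
\begin{enumerate}
\item For each $x$ there is a diffeomorphism $\Psi_x:\Sigma_x\to\mathcal Z$. Both $\Psi_x$ and its inverse depend smoothly on $x$ and on finitely many derivatives of $\theta$, $W$ at $x$.
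\item For every smooth curve $q$ with $\dot x>0$, the function $z(x):=\Psi_x([q]^{2m-1}(t(x)))$ satisfies
\begin{equation}\label{eq:ham}
z'=\mathcal X(x,z,\theta(x),W(x))+n(x).
\end{equation}
Here $n=0$ if and only if $\EL(L)[q]=0$, and $|n|\le C|\EL(L)[q]|$ as long as $z$ stays in a given compact subset of $\mathcal Z$, with $C$ depending only on that set.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\frac{\mathrm d}{\mathrm dt}=\frac1{t'}\frac{\mathrm d}{\mathrm dx}$, the passage from $[q]^k$ to $(x,y,\dots,y^{(k)})$ is a diffeomorphism from $\{\dot x>0\}$ onto $\{t'>0\}$. Because $m\ge2$, we have
\[
\frac{\mathrm d^mx}{\mathrm dt^m}=-\frac{t^{(m)}}{(t')^{m+1}}+\dots,\qquad
\frac{\mathrm d^mu}{\mathrm dt^m}=\frac{u^{(m)}}{(t')^m}-\frac{u'\,t^{(m)}}{(t')^{m+1}}+\dots,
\]
where the omitted terms have order less than $m$. Thus, $q^{(m)}$ is an invertible affine function of $y^{(m)}$. The action is $\int t'L\dd x$. A variation $(\delta t,\delta u)$ of $y$ corresponds to the variation $(0,\delta u)-\dot q\,\delta t$ of $q$, so that
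\begin{equation}\label{eq:ELchange}
\EL(t'L)=t'\big(-\dot q\cdot\EL(L),\ \EL_u(L)\big),
\end{equation}
where $\EL_u$ denotes the $u$-components of $\EL$. This linear relation is invertible, since $\dot x>0$.

The coefficients $V_\nu$ now depend on the independent variable. Hence, we change $t'L$ only by a total derivative if we replace each term $V_\nu t'F_\nu$ with
\[
(-1)^{m-k_\nu}\,W_\nu(x)\,\frac{\mathrm d^{m-k_\nu}}{\mathrm dx^{m-k_\nu}}(t'F_\nu).
\]
As $t'F_\nu$ has order at most $k_\nu<m$, this expression is affine in $y^{(m)}$. The resulting Lagrangian is
\[
\ell=\tfrac12\hat A\,y^{(m)}\cdot y^{(m)}+\hat B\cdot y^{(m)}+\hat G.
\]
Its coefficients are smooth functions of $(x,y,\dots,y^{(m-1)},\theta,W)$. The matrix $\hat A$ is invertible and independent of $W$, while $\hat B$ and $\hat G$ are affine in $W$.

We introduce the Ostrogradsky momenta $p_m:=\partial\ell/\partial y^{(m)}$ and $p_i:=\partial\ell/\partial y^{(i)}-p_{i+1}'$ for $1\le i<m$. Up to terms of lower order, $p_i=(-1)^{m-i}\hat Ay^{(2m-i)}$. This triangular system defines $\Psi_x$ and proves (i). Let $\mathcal X$ be the Hamiltonian vector field of
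\[
\mathcal H:=\sum_{i=1}^{m-1}p_i\cdot y^{(i)}+\tfrac12\hat A^{-1}(p_m-\hat B)\cdot(p_m-\hat B)-\hat G,
\]
with $p_i$ conjugate to $y^{(i-1)}$. All of Hamilton's equations hold identically along a curve, except for the one for $p_1$, whose defect is $-\EL(\ell)=-\EL(t'L)$. Now (ii) follows from \eqref{eq:ELchange}.
\end{proof}

No derivative of $\theta$ or $W$ appears in \eqref{eq:ham}. If $\theta$ is measurable and $W\in L^2_{\rm loc}$, then $\mathcal X$ and its $z$-derivatives are locally dominated by integrable functions of $x$. By Carath\'eodory's theory \cite[Ch.~2]{CL}, the Cauchy problem has a unique local absolutely continuous solution, which depends continuously on the initial value. Unless we say otherwise, \emph{solution} means solution with $n=0$. Note that
\begin{equation}\label{eq:top}
y^{(m)}=\hat A^{-1}(p_m-\hat B),\qquad\text{and hence}\quad|y^{(m)}|\le C(1+|W|)
\end{equation}
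on compact sets. In particular, the corresponding curve $q$ is of class $H^m$.

For the next two lemmas, we fix real numbers $x_-<x_+$ and $\sigma>0$, and a solution $\bar z$ on $I:=[x_--\sigma,x_++\sigma]$ for some data $(\bar\theta,\bar W)$. We choose $R>0$ such that $t'>0$ on the compact tube
\[
\mathcal T:=\{(x,z)\mid x\in I,\ |z-\bar z(x)|\le R\}.
\]

\begin{lem}\label{lem:stab}
Let $(\theta_i,W_i)$, $i=1,2$, be data such that $\theta_i$ has values in $\Theta'$ and $\|W_i\|_{L^2(I)}\le K$. Let $z_1$ be a solution for the first pair, and let $z_2$ satisfy \eqref{eq:ham} for the second one. On any interval containing $x_-$ over which both graphs lie in $\mathcal T$, we have
\begin{equation}\label{eq:stab}
\|z_2-z_1\|_\infty\le C\Big(|z_2(x_-)-z_1(x_-)|+\int_I(1+|W_1|^2)|\theta_2-\theta_1|+\|W_2-W_1\|_2+\|n\|_1\Big),
\end{equation}
where $C$ depends only on $\mathcal X$, $\mathcal T$ and $K$. In particular, if $z_1=\bar z$, $n=0$, and the right-hand side is less than $R$, then $z_2$ exists on all of $I$.
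\end{lem}

\begin{proof}
On $\mathcal T$, the difference of the two vector fields is at most
\[
C\big((1+|W_2|^2)|z_2-z_1|+(1+|W_1|^2)|\theta_2-\theta_1|+(1+|W_1|+|W_2|)|W_2-W_1|\big).
\]
Gr\"onwall's inequality gives \eqref{eq:stab}. Under the last assumptions, it shows that $z_2$ cannot reach the lateral boundary of $\mathcal T$.
\end{proof}

\begin{lem}\label{lem:gsf}
Let $\theta_\eps$, $W_\eps$ be moderate nets of smooth functions, with $\theta_\eps$ valued in $\Theta'$ and $W_\eps$ bounded in $L^2(I)$. Let $z_\eps$ be corresponding solutions on $I$ with $|z_\eps-\bar z|\le R/2$. Set $t_-:=[t_\eps(x_-)]$ and $t_1:=[t_\eps(x_++\sigma/2)]$. Then the curves $q_\eps$ are bounded in $H^m$, and they define an extremal $q$ on $[t_-,t_1]$. If $t_-<t_2\le t_1$, then $q$ is the only extremal on $[t_-,t_2]$ with this state at $t_-$.
\end{lem}

\begin{proof}
The net $z_\eps$ is bounded, and by differentiating \eqref{eq:ham} we see that all its derivatives are moderate. Since $t'_\eps$ is bounded away from zero, the same holds for $q_\eps$. The $H^m$ bound follows from \eqref{eq:top}, and $q$ is an extremal by Lem.~\ref{lem:ham}.

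Let $\tilde q$ be an extremal on $[t_-,t_2]$ with the same initial state. After adding a polynomial with negligible coefficients to $\tilde q_\eps$, we can assume that the initial states agree for each $\eps$. By Rem.~\ref{rem:nets}, $\EL(L_\eps)[\tilde q_\eps]$ is uniformly negligible. We follow $\tilde q_\eps$ as long as $\dot{\tilde x}_\eps>0$ and $(\tilde x_\eps,\tilde z_\eps)\in\mathcal T$. On this stretch, $\dot{\tilde x}_\eps=1/\tilde t'_\eps$ is bounded away from zero, and $\tilde z_\eps-z_\eps$ is uniformly negligible by Lem.~\ref{lem:ham} and \eqref{eq:stab}. Therefore $|\tilde z_\eps-\bar z|<R$. Comparing the time components, we also see that $\tilde x_\eps$ cannot reach $x_++\sigma$ by the time $t_{2,\eps}$. Thus, the stretch is the whole interval. Since $\tilde y_\eps-y_\eps$ is negligible and $\dot q_\eps$ is bounded, we get $\tilde q=q$.
\end{proof}

\subsection{Independence from the embedding}

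\begin{defn}\label{def:S}
Let $L$ be a layered Lagrangian, and let $x_-<x_+$ be real numbers near which $\theta$ and all the $V_\nu$ are smooth. Let $\Omega$ be the set of those $e\in\Sigma_{x_-}$ for which the solution of \eqref{eq:ham} with $z(x_-)=\Psi_{x_-}(e)$ exists in $\mathcal Z$ up to $x_+$. We denote the corresponding curve by $\bar q_e$, and we call
\[
S:e\in\Omega\mapsto\Psi_{x_+}^{-1}(z(x_+))\in\Sigma_{x_+}
\]
the \emph{refraction law} of $L$.
\end{defn}

By Lem.~\ref{lem:stab}, the set $\Omega$ is open and $S$ is continuous. By local existence, $\Omega\ne\emptyset$ if $x_\pm$ are sufficiently close to a given point. Another choice of the primitives $W_\nu$ changes $\ell$ by the total derivative of a smooth function of $(x,y,\dots,y^{(m-1)})$. This only shifts the momenta, and leaves $\Omega$, $S$ and $\bar q_e$ unchanged. Note explicitly that no mollifier enters Def.~\ref{def:S}.

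\begin{thm}[Refraction law]\label{thm:refraction}
In the setting of Def.~\ref{def:S}, fix any gauge and any embedding. Let $e\in\Omega$, and let $\tilde e\approx e$ be a generalized point with $x$-component $x_-$ and time component $t_-$. Then there exist $t_+>t_-$ and an extremal $q$ on $[t_-,t_+]$ such that
\[
[q]^{2m-1}(t_-)=\tilde e,\qquad x(t_+)=x_+,\qquad[q]^{2m-1}(t_+)\approx S(e).
\]
It is the only extremal on $[t_-,t_+]$ with this initial state, and it has a representative converging to $\bar q_e$ in $\mathcal C^{m-1}$.
\end{thm}

\begin{proof}
The solution $\bar z$ defining $\bar q_e$ extends to some interval $I$ as above. Set $\theta_\eps:=\theta*\psi^b_\eps$ and $W_\eps:=W*\psi^b_\eps$. Convolution commutes with derivatives, so these are data for the embedded Lagrangian. We have $W_\eps\to W$ in $L^2(I)$. Moreover, $\theta_\eps\to\theta$ boundedly and in measure, so that $\int_I(1+|W|^2)|\theta_\eps-\theta|\to0$. Near $x_\pm$ the data converge with all derivatives, and hence the maps $\Psi_{x_\pm}$ and their inverses converge locally uniformly.

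By Lem.~\ref{lem:stab}, the solution $z_\eps$ determined by $\tilde e_\eps$ exists on $I$ and converges uniformly to $\bar z$. This gives the convergence of the exit data. It also gives $y_\eps\to\bar y$ in $\mathcal C^{m-1}$, and hence $q_\eps\to\bar q_e$ in $\mathcal C^{m-1}$. The remaining claims follow from Lem.~\ref{lem:gsf}, with $t_+:=[t_\eps(x_+)]$.
\end{proof}

\section{Barriers that can be crossed}\label{sec:barriers}

We now consider the scalar Pais--Uhlenbeck Lagrangian of order $m\ge2$ with a potential,
\begin{equation}\label{eq:PU}
L=\frac12\sum_{j=0}^mc_j\,(q^{(j)})^2-U(q),\qquad c_j\in\R,\quad c_m=1.
\end{equation}
Writing $q_j:=q^{(j)}$, its Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\sum_{j=0}^m(-1)^jc_j\,q_{2j}=U'(q).
\end{equation}
We fix real numbers $x_-<x_+$, and we set $D:=x_+-x_-$.

\begin{defn}\label{def:crossing}\
\begin{enumerate}
\item A \emph{barrier} is a GSF $U\in\gsf(\rti,\rti)$ with finite integral, defined by a net $(U_\eps)$ supported in a fixed compact subset of the real interval $(x_-,x_+)$. We set $\|U\|_{H^{1-m}}:=[\|U_\eps\|_{H^{1-m}}]\in\rti$.
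\item A \emph{crossing} is an extremal $q$ of \eqref{eq:PU} on some $[t_-,t_+]$ such that $q(t_\pm)=x_\pm$, $\dot q>0$ at every point, and the states at $t_-$ and $t_+$ are finite.
\item A crossing is \emph{regular} if $\dot q$ and $1/\dot q$ are finite at every point and $\dot q$ has no jumps.
\end{enumerate}
\end{defn}

No finiteness condition is imposed on $q_2,q_3,\dots$ inside the barrier.

\subsection{An identity for the potential}
We recover the potential from a trajectory by varying the time by a function of the position, $t\mapsto t+s\chi(q)$. In the next two lemmas, $U\in\D(\R)$ and $q\in\mathcal C^\infty([t_-,t_+])$ are ordinary functions, $\supp U\subseteq(q(t_-),q(t_+))$, and $q$ satisfies \eqref{eq:EL} with an error $n(t)$ added to the right-hand side.

\begin{lem}\label{lem:identity}
Let $f\in\mathcal C^\infty(\R)$ and $\chi(x):=\int_{x_-}^xf$. Then
\begin{equation}\label{eq:identity}
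-\int Uf\dd x=\sum_{j=1}^mc_j\Big(\mathcal B_j+\sum_{r=0}^{j-1}\int_{t_-}^{t_+}f^{(r)}(q)\,q_jP_{j,r}\dd t\Big)+\mathcal R,
\end{equation}
where $\mathcal R:=\int_{t_-}^{t_+}(c_0q-n)\chi(q)\dot q\dd t$ and
\[
\mathcal B_j:=\Big[\sum_{i=0}^{j-1}(-1)^{i+j}q_{2j-1-i}\,(\chi(q)\dot q)^{(i)}+\tfrac12\chi(q)q_j^2\Big]_{t_-}^{t_+}.
\]
Each $P_{j,r}$ is a universal linear combination of products $q_{i_1}\cdots q_{i_{r+2}}$ whose indices are positive and have sum $j+1$. In particular, $P_{1,0}=\frac12q_1^2$ and
\begin{equation}\label{eq:Pj0}
P_{j,0}=\big(j+\tfrac12\big)q_1q_j+\frac12\sum_{i=2}^{j-1}\binom{j+1}{i}q_iq_{j+1-i}\qquad(j\ge2).
\end{equation}
\end{lem}

\begin{proof}
We multiply the equation by $\chi(q)\dot q$ and integrate. The potential contributes $\int U'\chi\dd x=-\int Uf\dd x$. For $j\ge1$, we integrate the $j$-th term by parts $j$ times. This gives the sum in $\mathcal B_j$ and the integral $\int q_j(\chi(q)\dot q)^{(j)}\dd t$. By Fa\`a di Bruno's formula for a primitive of $\chi$,
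\[
(\chi(q)\dot q)^{(j)}=\chi(q)q_{j+1}+\sum_{r=0}^{j-1}f^{(r)}(q)\,B_{j+1,r+2}(q_1,q_2,\dots),
\]
where the $B_{j+1,r+2}$ are the partial Bell polynomials. Finally, we use
\[
\int\chi(q)q_jq_{j+1}\dd t=\big[\tfrac12\chi(q)q_j^2\big]_{t_-}^{t_+}-\frac12\int f(q)q_1q_j^2\dd t.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:estimates}
Assume that $1/K\le t_+-t_-\le K$. Set $w:=\dot q$ and $\gamma:=\max_{j<m}|c_j|$. Then, with constants $C$ depending only on $m$, $K$ and $x_-$:
\begin{enumerate}
\item If $w\ge1/K$, and $\|q\|_{H^m}$, $\|n\|_\infty$, $\gamma$ and the states at $t_\pm$ are bounded by $K$, then $\|U\|_{H^{1-m}}\le C$.
\item With $\mathcal B_j$ and $\mathcal R$ computed for $f=1$,
\begin{multline}\label{eq:coercive}
\int w\,q_m^2\dd t\le\Big|\int U\Big|+\Big|\sum_{j=1}^mc_j\mathcal B_j\Big|+|\mathcal R|\\
+C\|q_m\|_2\sum_{\substack{i+j=m-1\\ i,j\ge1}}\|w^{(i)}w^{(j)}\|_2+C\gamma\|w\|_\infty\|w\|_{H^{m-2}}^2.
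\end{multline}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $f\in\D(\R)$ with $\|f\|_{H^{m-1}}\le1$. The functions $\chi(q)$, $f(q),\dots,f^{(m-2)}(q)$ and $q,\dots,q_{m-1}$ are uniformly bounded. This controls $\mathcal B_j$ and $\mathcal R$. It also controls the integrals with $r\le m-2$, since at most two of their factors equal $q_m$. The remaining integral is $\int f^{(m-1)}(q)q_mq_1^{m+1}\dd t$, which is bounded because $\|f^{(m-1)}(q)\|_2^2\le K$. Thus $|\int Uf|\le C$.

(ii) For $f=1$, only the terms with $r=0$ remain in \eqref{eq:identity}. We use \eqref{eq:Pj0} for $j=m$, and the first inequality in \eqref{eq:GN} for $j<m$.
\end{proof}

\subsection{The exact threshold}

\begin{thm}\label{thm:main}
Let $m\ge2$, and let $U$ be a barrier. For the Lagrangian \eqref{eq:PU}, the following are equivalent:
\begin{enumerate}
\item $\|U\|_{H^{1-m}}$ is finite.
\item For every sufficiently large real $v$, there is a regular crossing with entry state $(x_-,v,0,\dots,0)$.
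\item There exists a regular crossing.
\item Infinitely fast particles are not affected by $U$. That is, for every infinite $v>0$ in $\rti$, and every extremal $q$ on $[0,D/v]$ with initial state $(x_-,v,0,\dots,0)$, we have
\[
\Big(q,\ \frac{q_1}{v},\ \frac{q_2}{v^2},\dots,\frac{q_{2m-1}}{v^{2m-1}}\Big)(D/v)\approx(x_+,1,0,\dots,0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Setting $\kappa:=1/v$ and $Q(s):=q(\kappa s)$, the Cauchy problem in (ii) and (iv) becomes
\begin{equation}\label{eq:scaled}
\sum_{j=0}^m(-1)^jc_j\kappa^{2m-2j}Q_{2j}=\kappa^{2m}U'(Q),\qquad\text{initial state }(x_-,1,0,\dots,0).
\end{equation}

\emph{(i) implies (ii) and (iv).} Let $I:=[x_--1,x_++1]$, and let $W_\eps$ be the primitive of order $m-1$ of $U_\eps$ which vanishes to the left of its support. For $g\in L^2(I)$, we have $\int_IW_\eps g=\pm\int U_\eps\tilde g$, where $\tilde g$ is obtained by integrating $g$, $m-1$ times, from the right endpoint of $I$. Hence, $W_\eps$ is bounded in $L^2(I)$. Near $x_+$ it is a polynomial of degree at most $m-2$, so that all its derivatives are bounded there.

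Equation \eqref{eq:scaled} comes from a Lagrangian of the form \eqref{eq:layered}, with data $\theta=\kappa^2$ and $W=\kappa^{2m}W_\eps$. We apply Lem.~\ref{lem:stab}, taking for $\bar z$ the uniform motion $Q(s)=x_-+s$, with data $(0,0)$. There is a real $\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and uniformly in $\eps$, the solution $z_\eps$ exists on $I$ and satisfies $\|z_\eps-\bar z\|_\infty\le C\kappa^2\le R/2$. By Lem.~\ref{lem:ham}.(i), the state of $Q_\eps$ differs from $(x_+,1,0,\dots,0)$ by $O(\kappa^2)$, both when $Q_\eps=x_+$ and when $s=D$.

By Lem.~\ref{lem:gsf}, $Q_\eps$ defines the unique extremal with the given initial state. Its velocity is bounded away from zero and is bounded in $H^1$, so that it is finite and has no jumps. Taking $\kappa$ real, we get (ii). Since the estimates are uniform, we can also take $\kappa=\kappa_\eps\to0$, and we get (iv).

\emph{(ii) implies (iii).} This is clear.

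\emph{(iii) implies (i).} Let $(q_\eps)$ define a regular crossing, and set $w:=\dot q_\eps$. By Rem.~\ref{rem:nets}, both $w$ and the duration of the crossing lie between positive real constants, and the error $n$ is uniformly negligible. The first three terms on the right of \eqref{eq:coercive} are therefore bounded.

Fix a real $\eta>0$. We extend $w$ by constants and mollify it at a fixed scale. Since the velocity has no jumps, we obtain
\[
w=g+h,\qquad\|g\|_{\mathcal C^{m-1}}\le C_\eta,\qquad\|h\|_\infty\le\eta.
\]
Set $\Lambda:=1+\|w\|_{H^{m-1}}$. By \eqref{eq:GN}, we have $\|w\|_{H^{m-2}}\le C\Lambda^{1-1/(m-1)}$. If $i,j\ge1$ and $i+j=m-1$, then $i,j\le m-2$, and hence
\[
\|w^{(i)}w^{(j)}\|_2\le\|h^{(i)}h^{(j)}\|_2+C_\eta(1+\|w\|_{H^{m-2}})\le C\eta\Lambda+C_\eta\Lambda^{1-1/(m-1)}.
\]
Since $w$ is bounded above and below, $\Lambda^2\le C(1+\int wq_m^2)$. Thus, \eqref{eq:coercive} yields
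\[
\Lambda^2\le C\eta\Lambda^2+C_\eta\Lambda^{2-1/(m-1)},
\]
where $C$ does not depend on $\eta$. Choosing $C\eta\le\frac12$, we see that $\Lambda$ is bounded. Now (i) follows from Lem.~\ref{lem:estimates}.(i).

\emph{(iv) implies (i).} Choose $N\ge1$ with $\|U_\eps'\|_\infty\le\rho_\eps^{-N}$. For real $v\ge1$, let $Q_{\eps,v}$ be the classical solution of \eqref{eq:scaled} with potential $U_\eps$. The right-hand side is bounded, so this solution is global, and it depends continuously on $v$. By variation of constants and differentiation of the equation, $Q_{\eps,v_\eps}$ is moderate on bounded intervals for every moderate net $v_\eps\ge1$. It therefore defines an extremal.

Let $\eta>0$ be real. We claim that there is a real $v_*$ such that, for $\eps$ small,
\begin{equation}\label{eq:overspill}
\text{the state of }Q_{\eps,v}\text{ at }s=D\text{ is within }\eta\text{ of }(x_+,1,0,\dots,0)\quad\forall v\in[v_*,\rho_\eps^{-N}].
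\end{equation}
Otherwise, there are counterexamples with $\eps_k\downarrow0$ and $k\le v_k\le\rho_{\eps_k}^{-N}$. Set $v_{\eps_k}:=v_k$, and $v_\eps:=\rho_\eps^{-N}$ for all other $\eps$. Then $[v_\eps]$ is an infinite number which contradicts (iv).

We take $\eta\le1$ so small that $x_+-\eta$ lies to the right of all the supports. Set $h:=\dot Q_{\eps,v}-1$ on $[0,D]$, and suppose for the moment that $\|h\|_\infty\le\eta_0\le\frac12$. We apply \eqref{eq:coercive} to \eqref{eq:scaled}. Each monomial of $\mathcal B_m$ contains a factor $Q_i$ with $i\ge m\ge2$, so that $|\mathcal B_m|\le C\eta$ by \eqref{eq:overspill}. The potential and all the lower order coefficients contain a factor $\kappa^2$. Using \eqref{eq:GN} for $h$, we obtain
\[
\|Q_m\|_2^2\le C(\eta+\kappa^2)+C(\eta_0+\kappa^2)\|h\|_{H^{m-1}}^2,
\]
where $C$ is independent of $\eps$, $v$, $\eta$ and $\eta_0$. By the initial conditions, $\|h\|_\infty+\|h\|_{H^{m-1}}\le C\|Q_m\|_2$. We now choose first $\eta_0$ small, then $\eta$ small, and finally $v_*$ large. For all $v\in[v_*,\rho_\eps^{-N}]$, this gives the implication
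\begin{equation}\label{eq:bootstrap}
\|h\|_\infty\le\eta_0\quad\Longrightarrow\quad\|h\|_\infty\le\eta_0/2\ \text{ and }\ \|Q_m\|_2\le1.
\end{equation}
At $v=\rho_\eps^{-N}$, the right-hand side and the lower order coefficients of \eqref{eq:scaled} tend uniformly to zero. Hence, the premise of \eqref{eq:bootstrap} holds there for $\eps$ small. By continuity in $v$, it holds on the whole interval, and in particular at $v=v_*$. Lem.~\ref{lem:estimates}.(i) now shows that $v_*^{-2m}U_\eps$ is bounded in $H^{1-m}$.
\end{proof}

\begin{cor}\label{cor:distr}
Let $m\ge2$, and let $V$ be a distribution with compact support in $(x_-,x_+)$.
\begin{enumerate}
\item If $V\in H^{1-m}$, then $U=\iota(V)$ satisfies the conditions of Thm.~\ref{thm:main} for every gauge and every embedding. For large real $v$, the crossing time and the exit state in Thm.~\ref{thm:main}.(ii) are infinitely close to real values which depend on neither.
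\item If $V\notin H^{1-m}$, then no barrier associated with $V$ satisfies these conditions.
\end{enumerate}
\end{cor}

\begin{proof}
(i) We have $\|V*\psi_\eps^b\|_{H^{1-m}}\le\|\psi_\eps\|_1\|V\|_{H^{1-m}}$. The first step of the previous proof, applied to a primitive of $V$ itself, shows that the entry data lie in $\Omega$ for large $v$. Hence, Thm.~\ref{thm:refraction} applies.

(ii) A distributional limit of a bounded net in $H^{1-m}$ belongs to $H^{1-m}$.
\end{proof}

\subsection{Orders two and three}
In low order, no regularity of the crossing is needed. Its velocity is allowed, a priori, to be infinite, to be infinitesimal, or to jump.

\begin{thm}\label{thm:23}
If $m\in\{2,3\}$, the conditions of Thm.~\ref{thm:main} are also equivalent to the existence of a crossing.
\end{thm}

\begin{proof}
Let $(q_\eps)$ define a crossing. We omit the index $\eps$, and we set $c_3:=0$ if $m=2$. We regard $q_1$, $q_2$, $q_3$ as functions of $x=q$, so that $\mathrm dx=q_1\dd t$ and $q_j'=q_{j+1}/q_1$. In this proof, all norms refer to $\mathrm dx$. We have
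\[
P_{2,0}=\tfrac52q_1q_2,\quad P_{2,1}=q_1^3,\quad P_{3,0}=\tfrac72q_1q_3+3q_2^2,\quad P_{3,1}=6q_1^2q_2,\quad P_{3,2}=q_1^4,
\]
and $\int3fq_2^2q_3\dd t=[fq_2^3]-\int f'q_2^3\dd x$. Therefore, \eqref{eq:identity} reads
\begin{equation}\label{eq:low}
\begin{split}
-\int Uf\dd x={}&\int f\,\big(\tfrac12c_1q_1^2+\tfrac52c_2q_2^2+\tfrac72c_3q_3^2\big)\dd x\\
&+\int f'\,\big(c_2q_1^2q_2+6c_3q_1q_2q_3-c_3q_2^3\big)\dd x+c_3\int f''q_1^3q_3\dd x+O(\|f\|_{\mathcal C^{m-2}}).
\end{split}
\end{equation}
The last term is uniform in $\eps$, because the entry and exit states are finite.

Set $Y:=1+\|q_2\|_2$. From $(q_1^2)'=2q_2$ we get $\|q_1\|_\infty^2\le CY$. If $m=2$, then \eqref{eq:low} with $f=1$ gives $Y^2\le CY$. Hence, $Y$ and $\|q_1\|_\infty$ are bounded, and \eqref{eq:low} yields $|\int Uf|\le C\|f\|_{H^1}$.

If $m=3$, the choice $f=1$ gives $\|q_3\|_2\le CY$. Integrating
\begin{equation}\label{eq:q1q2}
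(q_1^2q_2)'=2q_2^2+q_1q_3,
\end{equation}
we obtain $Y^2\le C+C\|q_1\|_\infty\|q_3\|_2\le CY^{3/2}$. Thus, $\|q_1\|_\infty$, $\|q_2\|_2$ and $\|q_3\|_2$ are bounded. Integrating $(q_1^2q_2|q_2|)'=2|q_2|^3+2q_1|q_2|q_3$, we see that $\|q_2\|_3$ is bounded as well. In \eqref{eq:low}, the coefficients of $f$ and $f'$ are now bounded in $L^1$, and that of $f''$ is bounded in $L^2$. Hence $|\int Uf|\le C\|f\|_{H^2}$.

In both cases $\|U\|_{H^{1-m}}$ is finite. The converse is part of Thm.~\ref{thm:main}.
\end{proof}

\subsection{Order four and higher}
In this subsection, we assume $c_0=\dots=c_{m-1}=0$. We call \emph{block} a smooth function $Q:\R\to\R$ such that $\dot Q\ge1$, with equality outside a compact interval. Its potential $U_Q\in\D(\R)$ is defined by
\begin{equation}\label{eq:block}
U_Q(Q(t)):=\sum_{i=1}^{m-1}(-1)^{m+i-1}Q_iQ_{2m-i}-\tfrac12Q_m^2.
\end{equation}
The time derivative of the right-hand side is $(-1)^mQ_{2m}\dot Q$. Hence, $Q$ solves \eqref{eq:EL} with $U=U_Q$, and integration by parts gives
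\begin{equation}\label{eq:mass}
\int U_Q\dd x=-\mathcal I(\dot Q),\qquad\mathcal I(\dot Q):=\int Q_m\,(Q\dot Q)^{(m)}\dd t=\int Q_mP_{m,0}\dd t.
\end{equation}
Thus, $\mathcal I$ is a cubic form in the velocity. It is defined for all smooth velocities which are constant outside a compact interval. For $m\le3$ it is nonnegative on positive velocities, and this is the reason behind Thm.~\ref{thm:23}.

\begin{lem}\label{lem:signs}
If $m\ge4$, there are blocks with $\int U_Q<0$ and blocks with $\int U_Q>0$.
\end{lem}

\begin{proof}
For $w\in\D(\R)$ with $w\ge0$ and $w\ne0$, and for $s>0$, formula \eqref{eq:Pj0} gives
\[
\mathcal I(1+sw)=\big(m+\tfrac12\big)s^2\|w^{(m-1)}\|_2^2+s^3\mathcal I(w).
\]
This is positive for $s$ small. It is negative for $s$ large, provided that $\mathcal I(w)<0$. It remains to find such a $w$.

Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. For $T>2$, set $\zeta_T(t):=\zeta(t)(1-\zeta(t/T))$.

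If $m=4$, then $P_{4,0}=\frac92q_1q_4+10q_2q_3$, and hence
\[
\mathcal I(w)=\frac92\int w\,(w^{(3)})^2\dd t-5\int\ddot w^3\dd t.
\]
We take $w:=t^{5/3}\zeta_T$. By scaling, the contributions of $[1,2]$ and $[T,2T]$ do not depend on $T$. On $[2,T]$, we have $\ddot w=\frac{10}9t^{-1/3}$ and $w^{(3)}=-\frac{10}{27}t^{-4/3}$. Thus, $\mathcal I(w)=-\frac{4550}{729}\log T+O(1)$, which is negative for $T$ large.

Now let $m\ge5$. For $h\in\D((0,\infty))$, the Leibniz rule and integration by parts give
\[
\mathcal J(h):=\int h^{(m)}\Big(\frac{t^3}3h\Big)^{(m+1)}\dd t=\big(m+\tfrac12\big)\int\Big(t^2(h^{(m)})^2-\frac{m(m+1)}3(h^{(m-1)})^2\Big)\dd t.
\]
We use the usual test function for Hardy's inequality, $h:=t^{m-3/2}\zeta_T$. On $[2,T]$ we have $h^{(m-1)}=ct^{-1/2}$ with $c\ne0$, so that
\[
\mathcal J(h)=\big(m+\tfrac12\big)c^2\Big(\frac14-\frac{m(m+1)}3\Big)\log T+O(1).
\]
We fix $T$ with $\mathcal J(h)<0$. Multiplying $h$ by a small positive constant, we can also assume that $t^2+\dot h\ge0$ and $\mathcal J(h)+\mathcal I(\dot h)<0$.

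Choose a nonnegative $w_*\in\D(\R)$ which equals $t^2$ near $0$, and let $Q_*$ be its primitive with $Q_*(0)=0$. For $\lambda>0$ small, the function $Q:=Q_*+\lambda^3h(t/\lambda)$ has a nonnegative derivative $w\in\D(\R)$. On the support of the perturbation, $Q_*=t^3/3$, so that $Q_*^{(m)}=0$ and $(Q_*^2)^{(2m+1)}=0$ there. Expanding $\mathcal I(w)=\frac12\int Q^{(m)}(Q^2)^{(m+1)}\dd t$, we find that the linear term vanishes and
\[
\mathcal I(w)=\mathcal I(w_*)+\lambda^{9-2m}\big(\mathcal J(h)+\mathcal I(\dot h)\big).
\]
This tends to $-\infty$ as $\lambda\to0^+$.
\end{proof}

We fix one block of each sign, and we let $M$ be a common bound for their velocities. Let $\mathcal U$ be the set of the potentials of all blocks with $\dot Q\le M$. It is invariant under translations. It is also invariant under
\begin{equation}\label{eq:scaling}
U\mapsto\lambda^{2-2m}U(\cdot/\lambda),
\end{equation}
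which corresponds to $Q\mapsto\lambda Q(\cdot/\lambda)$. We say that a block \emph{lives} in an interval of positions if $\dot Q=1$ whenever $Q$ is outside a compact part of that interval. Blocks living in disjoint intervals can be concatenated, and their potentials add up.

\begin{lem}\label{lem:moments}
Let $m\ge4$ and $N\in\N$. There exists a subset of $\mathcal U$, bounded in $L^1$ and coming from blocks which live in $(-1,1)$, on which the vector of moments $(\int x^kU\dd x)_{0\le k\le N}$ takes every value in the unit ball of $\R^{N+1}$.
\end{lem}

\begin{proof}
The scaling \eqref{eq:scaling} multiplies $\int U$ and $\|U\|_1$ by $\lambda^{3-2m}$. From the two fixed blocks, we therefore obtain, for each $\mu\ne0$, a potential $U_\mu\in\mathcal U$ with $\int U_\mu=\mu$ and $\|U_\mu\|_1\le C|\mu|$. It depends continuously on $\mu$, and its block lives within distance $C|\mu|^{-1/(2m-3)}$ of the origin.

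Choose distinct points $\xi_0,\dots,\xi_{N+1}\in(-1,1)$, and set $a_i:=\prod_{j\ne i}(\xi_i-\xi_j)^{-1}$. Then $\sum_ia_i\xi_i^k=0$ for $k\le N$. Let $0<\tau<\min|a_i|$. For $s=(s_0,\dots,s_N)$ with $|s|\le\tau$, and with $s_{N+1}:=0$, we set
\[
U^{T,s}:=\sum_{i=0}^{N+1}U_{T(a_i+s_i)}(\cdot-\xi_i).
\]
For $T$ large, these blocks live in disjoint subintervals of $(-1,1)$, so that $U^{T,s}\in\mathcal U$. Let $\Phi_T(s)$ be the vector of moments of $U^{T,s}$. As $T\to\infty$, the continuous map $T^{-1}\Phi_T$ converges uniformly to the invertible Vandermonde map $\Phi(s):=(\sum_is_i\xi_i^k)_{k\le N}$. For $T$ large, $\Phi^{-1}\circ(T^{-1}\Phi_T)$ is thus within $\tau/2$ of the identity. By Brouwer's theorem, its image contains the ball of radius $\tau/2$. It now suffices to fix one sufficiently large $T$.
\end{proof}

\begin{thm}\label{thm:flex}
Let $m\ge4$ and $c_0=\dots=c_{m-1}=0$. There is a real $M$, depending only on $m$, with the following property. Every distribution $V$ with compact support in $(x_-,x_+)$ is associated with a barrier having a crossing such that $1\le\dot q\le M$ and whose entry and exit states are $(x_-,1,0,\dots,0)$ and $(x_+,1,0,\dots,0)$.
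\end{thm}

\begin{proof}
Let $c$, $\xi\in\R$. For $\lambda>0$ small, Lem.~\ref{lem:moments} with $N=2m-3$ gives $U\in\mathcal U$ with moments $(c\lambda^{2m-3},0,\dots,0)$ and with $\|U\|_1$ bounded independently of $\lambda$. By Taylor's formula,
\[
\int\lambda^{2-2m}U\Big(\frac{x-\xi}\lambda\Big)f(x)\dd x=\lambda^{3-2m}\int U(s)f(\xi+\lambda s)\dd s=cf(\xi)+O(\lambda)\|f\|_{\mathcal C^{2m-2}}.
\]
By concatenation, every finite linear combination of Dirac deltas is a limit of elements of $\mathcal U$ in the norm dual to $\mathcal C^k$, for each $k\ge2m-2$.

We take $k$ also larger than the order of $V$. In this norm, $V$ is the limit of its mollifications, and each of these is the limit of its Riemann sums. We obtain blocks $Q^n$, living in a fixed compact subinterval of $(x_-,x_+)$, whose potentials $U^n$ converge to $V$. We normalize them by $Q^n(0)=x_-$. Finally, let $n(\eps)\to\infty$ so slowly that the derivatives of order at most $n(\eps)$ of $U^{n(\eps)}$ and of $\dot Q^{n(\eps)}$ are bounded by $\rho_\eps^{-1}$. These nets define the required barrier and its crossing.
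\end{proof}

If $V\notin H^{1-m}$, then the velocity of this crossing necessarily has jumps, by Cor.~\ref{cor:distr}.(ii).

\section{Examples and applications}\label{sec:examples}

\subsection{Point barriers and rough media}
We have $\delta^{(k)}\in H^{1-m}$ if and only if $k\le m-2$. Therefore, for $g\ne0$, the barrier $\iota(g\delta^{(k)})$ has a regular crossing exactly in this range. The sign of $g$ plays no role. In particular, for $m=2$ a sufficiently fast particle crosses $g\delta$, whereas by Thm.~\ref{thm:23} no barrier associated with $g\delta'$ has any crossing. For $m=3$, the same statements hold with $\delta'$ and $\delta''$.

The singularities need not be isolated. The space $H^{-1}_{\rm loc}$ contains all Radon measures, the principal value of $1/x$, and the derivatives of all continuous functions, such as the paths of white noise. After multiplication by a smooth cutoff, each of them has a refraction law which is independent of the embedding, for every $m\ge2$.

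\subsection{The Pais--Uhlenbeck oscillator with an endogenous switch}
We finally consider the oscillator of \cite[Sec.~5.5]{FGBL} with unit mass. We let its frequencies switch at a given position $x_0\in\R$, where we also allow a Dirac barrier:
\begin{equation}\label{eq:endo}
L=\tfrac12\big(\ddot q^2-\alpha(q)\dot q^2+\beta(q)q^2\big)-g\,\delta(q-x_0).
\end{equation}
Here $\alpha:=\omega_1^2+\omega_2^2$, $\beta:=\omega_1^2\omega_2^2$, and $\omega_i(q):=\omega_i^-+H(q-x_0)(\omega_i^+-\omega_i^-)$. The constants $g$ and $\omega_i^\pm$ are real, while $H$ and $\delta$ denote the embedded Heaviside function and Dirac delta. Since $L$ is autonomous, the energy
\begin{equation}\label{eq:energy}
E=\dot q\,q^{(3)}-\tfrac12\ddot q^2+\tfrac12\alpha\dot q^2+\tfrac12\beta q^2-g\,\delta(q-x_0)
\end{equation}
is conserved.

We denote by $[\![f]\!]$ the limit of $f$ from the side $q>x_0$ minus its limit from the side $q<x_0$. A \emph{broken motion} is a $\mathcal C^1$ function which solves $q^{(4)}+\alpha\ddot q+\beta q=0$ on each side of $x_0$, meets $x_0$ only with velocity $v\ne0$, and satisfies there
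\begin{equation}\label{eq:law}
[\![\ddot q]\!]=\frac g{v^2},\qquad
[\![q^{(3)}]\!]=\frac{[\![\ddot q^2]\!]-[\![\alpha]\!]v^2-[\![\beta]\!]x_0^2}{2v}.
\end{equation}

\begin{thm}\label{thm:PU}
For Lebesgue almost every initial state in $\R^4$, there is a broken motion $\bar q$ defined for all real times, and the resulting flow preserves Lebesgue measure. For each such state, each gauge, each embedding and each real $T>0$, the Lagrangian \eqref{eq:endo} has exactly one extremal on $[-T,T]$ with this state at $t=0$. Its state is infinitely close to that of $\bar q$ at every real $t\in[-T,T]$ with $\bar q(t)\ne x_0$.
\end{thm}

\begin{proof}
\emph{A single passage.} By reflection, we can assume $v>0$. The Lagrangian is layered, with $\theta$ the unit step at $x_0$ and $W=g\theta$. These data are constant on each side of $x_0$. Hence, a motion arriving at $x_0$ with $v>0$ gives a solution of \eqref{eq:ham} in $\mathcal Z$ up to $x_0$, and this solution continues beyond $x_0$. Thm.~\ref{thm:refraction} therefore applies to a sufficiently thin real layer around $x_0$. The limit curve is of class $\mathcal C^1$, and $\ddot q_\eps$ is bounded by \eqref{eq:top}. From \eqref{eq:q1q2} and \eqref{eq:energy}, we get
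\[
(\dot q_\eps^2\ddot q_\eps)'=g\,\psi^b_\eps(x-x_0)+O(1).
\]
We integrate over $[x_0-\sigma,x_0+\sigma]$, and let first $\eps\to0$ and then $\sigma\to0$. This gives the first formula in \eqref{eq:law}. The second one expresses the conservation of $E$.

Outside the layers, the equation is linear with constant real coefficients. A broken motion meets $x_0$ finitely many times on a compact time interval. Applying Thm.~\ref{thm:refraction} at each passage, and the linear theory in between, we obtain all the claims about extremals. It remains to prove the first sentence of the theorem. By time reversal, we only consider $t\ge0$.

\emph{The invariant measure.} The two linear vector fields are divergence free. On the section $q=x_0$, with $a:=\ddot q$, their flux is $|v|\dd v\dd a\dd q^{(3)}=\mathrm dv\dd a\dd E$. In the coordinates $(v,a,E)$, the law \eqref{eq:law} only translates $a$ by $\pm g/v^2$, and so it preserves the flux. Thus, the flow preserves Lebesgue measure where it is defined. Likewise, the injective map $\mathcal P$ which sends an outgoing state to the next one preserves $\mathrm dv\dd a\dd E$.

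A broken motion can be continued unless it reaches $x_0$ with $v=0$, or its passages accumulate at a finite time. The states which reach $\{q=x_0,\ \dot q=0\}$ under one of the linear flows lie in a smooth image of $\R^3$, which is a null set. Pulling this set back by the flow at rational times, we see that the first event has measure zero.

\emph{Accumulation of passages.} Consider a flight of duration $\tau$ between two consecutive passages, and set $\xi:=q-x_0$, which vanishes at both ends. We integrate \eqref{eq:energy} over the flight, and we add the integral of $\xi\cdot(q^{(4)}+\alpha\ddot q+\beta q)=0$. The boundary terms $\pm[\dot\xi\ddot\xi]$ cancel, and we obtain
\[
E\tau=-\frac12\int\ddot\xi^2\dd t-\frac\alpha2\int\dot\xi^2\dd t+\beta\int\big(\xi q+\tfrac12q^2\big)\dd t.
\]
For $\tau\le1$, we have $\int(\xi^2+\dot\xi^2)\le C\tau^2\int\ddot\xi^2$. Hence, $\int\ddot\xi^2\le C_E\tau$ for $\tau$ small. Measuring time from the beginning of the flight, we see that $s\mapsto\tau^{-2}\xi(\tau s)$ is bounded in $H^2(0,1)$. By the equation, it is then bounded in $H^4(0,1)$. Therefore,
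\[
|\dot q|\le C_E\tau,\qquad|\ddot q|\le C_E
\]
throughout a short flight. If passages accumulate, then $v\to0$, while $\ddot q$ stays bounded on both sides. For $g\ne0$, this contradicts \eqref{eq:law}.

For $g=0$ and $K\in\N$, let $Z_K$ be the set of outgoing states whose entire forward orbit under $\mathcal P$ exists, stays in $\{|v|,|a|,|E|\le K\}$, and satisfies $v\to0$. This set has finite measure and $\mathcal P(Z_K)\subseteq Z_K$, so that $\mathcal P^n(Z_K)$ has full measure in $Z_K$. By dominated convergence,
\[
\int_{Z_K}|v|=\int_{Z_K}|v|\circ\mathcal P^n\longrightarrow0.
\]
Thus, $Z_K$ is a null set. Every motion with accumulating passages eventually enters some $Z_K$, so this event also has measure zero.
\end{proof}

\section{Conclusions}

For layered Lagrangians of order $m\ge2$, the GSF formalism gives predictions for transversal motions which, up to infinitesimals, do not depend on the gauge or on the mollifier. For the scalar Lagrangians \eqref{eq:PU}, a compactly supported distributional potential has a regular crossing exactly when it lies in $H^{1-m}$. For the oscillator \eqref{eq:endo}, the limit is a global measure preserving flow, of the kind sought by Marsden.

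Some questions remain open. We proved necessity only for scalar potentials, and not for the other terms allowed in Def.~\ref{def:layered}. At finite speed, we did not study motions which turn back inside the singular layer. Finally, the barriers of Thm.~\ref{thm:flex} are built for one particular motion. We do not know whether, for $m\ge4$, an embedding satisfying \eqref{eq:moll} can produce a non-regular crossing of a potential outside $H^{1-m}$.

\end{document}
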